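# HOW FAR CAN NOISE DESIGN TAKE PRIVATE OVERPARAMETERIZED LINEAR REGRESSION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best noise covariance for differentially private Follow-The-Regularized-Leader (DP-FTRL) in over-parameterized linear regression, and the limit of what any noise can achieve. Suppose the data covariance $H$ has eigenvalues $\lambda_i=i^{-r}$ with $r>1$. Up to logarithmic factors, the excess risk under the best step size $\eta$ and the best fixed clipping threshold is $N^{-\frac r{r+1}}+(N\epsilon)^{-\gamma}$. Isotropic noise has $\gamma=\frac{2r}{2r+1}$. The previously proposed covariance $H+I/(N\eta)$ has exactly the same exponent, and the best covariance of the form $H+\tau I$ has $\gamma=\frac{2r^2}{2r^2+1}$. The best covariance overall, which we give explicitly, has $\gamma=\min\{1,\frac{2r}{r+2}\}$. The cap at $1$ holds for every data-independent additive noise, Gaussian or not, and every clipping norm. Noise design alone is therefore minimax optimal at all privacy levels exactly when $r\le2$. Finally, adding a scalar fractional momentum removes the cap and gives the minimax exponent $\frac{2r}{r+2}$ for every $r>1$, in one pass and without preconditioning.

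## 1 INTRODUCTION

Models are usually trained with differential privacy (DP) by clipping gradients and adding noise (Abadi et al., 2016). The law of this noise is a design choice. It can be correlated across iterations (Kairouz et al., 2021; Denisov et al., 2022) and shaped across coordinates (Pichapati et al., 2019). Such designs are attractive because they leave the underlying optimizer unchanged.

More specifically, we consider $N$ i.i.d. examples $(x_t,y_t)$ with $y=\langle w^*,x\rangle+\zeta$ and $\mathbb E[xx^\top]=H$, in a dimension $d$ that may far exceed $N$. The excess risk is
$$\mathcal R(w)=\tfrac12\|w-w^*\|_H^2 .$$
The paper *Private Overparameterized Linear Regression without Suffering in High Dimensions* (POLR below) introduced DP-FTRL with a general noise covariance $\Sigma$ for this problem. For $\lambda_i=i^{-r}$ and constant $\epsilon$, it bounds the risk by $\widetilde O(N^{-\frac r{1+2r}})$ when $\Sigma=I$. When $\Sigma\approx H+I/(N\eta)$ is built from $N$ public unlabeled examples, its bound is $\widetilde O(N^{-(\frac r{3+r}\wedge\frac{2r}{1+3r})})$. Both are upper bounds, so they do not tell us which noise is better. This leads to our question:

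**Which noise is best for DP-FTRL, and can knowledge of $H$, used only to shape the noise and the clipping, give the optimal excess risk?**

There are two difficulties. A sharp upper bound must capture the cancellation of tree noise over time. A lower bound must allow small clipping thresholds, which make the recursion nonlinear and are known to help (Bombari et al., 2025).

**Contributions.**

- We prove a risk bound for every spectrum and every $\Sigma$ (Theorem 4.2). Its privacy term is smaller than the corresponding term in POLR by a factor of $N$. We prove a converse for every fixed clipping threshold and every Gaussian correlation in time and space (Theorem 4.4).
- Two products of traces govern these bounds. We give one covariance that minimizes both up to a factor of two (Section 3.2). The number of public examples it needs is of the order of the effective dimension.
- We prove that no additive noise lets one-pass clipped SGD learn eigendirections below the order $\operatorname{tr}(H)/(N\epsilon)$, provided that four eigenvalues do not dominate the trace (Theorem 4.5).
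- We obtain the exact exponents in Table 1, and show that fractional momentum closes the remaining gap to the minimax rate for polynomial spectra.

**Notation.** We write $\|u\|_A^2=u^\top Au$ and $L=\log N$, with $N\ge3$. The eigenpairs of $H\succ0$ are $(\lambda_i,v_i)$, in non-increasing order. For $A\succ0$, the *trimmed trace* $\operatorname{tr}_\circ(AH)$ is the sum of all but the four largest eigenvalues of $H^{1/2}AH^{1/2}$. Constants $c,C$ may depend on the sub-Gaussian constants, the exponent $r$ and the momentum order $a$. The symbols $\lesssim$, $\widetilde O$ and $\widetilde\Theta$ also hide powers of $L$.

### 1.1 ADDITIONAL RELATED WORK

The closest sharp analysis of correlated noise is that of Choquette-Choo et al. (2024). They determine, up to logarithms, the stationary error of the unclipped recursion under the best Toeplitz correlation, with spatially isotropic noise and a strongly convex loss. Our upper bound uses the same cancellation over time. Our lower bounds apply at a finite horizon, to the clipped algorithm, and to anisotropic noise. Bombari et al. (2025) derive scaling laws for one-pass clipped gradient descent with isotropic noise when $d$ is proportional to $N$.

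Minimizing a product of traces by Cauchy–Schwarz is standard for a single noisy release, where it leads to $\Sigma\propto H^{1/2}$ (Pichapati et al., 2019; Aumüller et al., 2024). Here two such products compete. Other methods change the update direction by preconditioning (Amid et al., 2022; Koskela et al., 2026), or use batch estimators (Brown et al., 2024; Lee et al., 2025). They do not address which noise a given optimizer should use.

Momentum of fractional order was used by Yarotsky (2025) to accelerate non-private SGD. The energy inequalities in our lower bounds are of the kind used for the LMS filter (Hassibi et al., 1996). The benchmark for arbitrary private estimators follows from the known score attack (Cai et al., 2023), and we include it for completeness.

## 2 PROBLEM SETTING AND PRELIMINARIES

Our upper bounds use the first assumption below, and our lower bounds use the second.

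**Assumption 2.1.** The feature $x$ is centered, and $\langle u,x\rangle$ has sub-Gaussian norm at most $C\|u\|_H$ for every $u$. The label noise $\zeta$ is centered and independent of $x$, with variance $\sigma^2$ and sub-Gaussian norm at most $C\sigma$. We know a bound $V^2\ge\sigma^2+\|w^*\|_H^2$.

**Assumption 2.2.** The variables $x\sim N(0,H)$ and $\zeta\sim N(0,\sigma^2)$ are independent, with $\sigma>0$ and $d\ge5$.

Adjacent datasets differ by the replacement of one example. A mechanism satisfies $(\alpha,\rho)$-Rényi DP (RDP) if its outputs on adjacent datasets have order-$\alpha$ Rényi divergence at most $\rho$. This implies $(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP (Mironov, 2017).

DP-FTRL clips gradients so that $\|g_s\|_{\Sigma^{-1}}\le\psi$, and releases
$$\widetilde G_t=\sum_{s<t}g_s+\nu_t,\qquad t=1,\dots,N.$$
We set $\nu_0=0$. Changing $g_s$ by $g$ shifts these sums by the path $\iota_s(g)=(g\,\mathbf 1\{t>s\})_{t=1}^N$.

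**Definition 2.3 (Calibrated noise).** Let $0<\mu\le1$. A noise $\nu\sim N(0,\Gamma)$ on $\mathbb R^{Nd}$, with $\Gamma\succ0$ and independent of the data, is *$\mu$-calibrated* if
$$\|\iota_s(g)\|_{\Gamma^{-1}}\le\mu\|g\|_{\Sigma^{-1}}/\psi\qquad\text{for all } s \text{ and } g.$$

This is the usual sensitivity condition for a one-pass matrix mechanism. We do not require $\Gamma$ to factor into a temporal part and a spatial part.

**Tree aggregation protocol.** Let $\ell(j)$ be the largest power of two dividing $j$, and let $\bar k=\lfloor\log_2N\rfloor+1$. Node $j\le N$ stores $g_{j-\ell(j)}+\dots+g_{j-1}$ plus an independent vector $\chi_j\sim N(0,\bar k\psi^2\Sigma/\mu^2)$. Summing nodes along the binary expansion of $t$ gives
$$\nu_t=\sum_j\chi_j\,\mathbf 1\{j\le t<j+\ell(j)\}.\tag{2.1}$$
Each gradient enters at most $\bar k$ nodes, so this noise is $\mu$-calibrated.

## 3 NOISE DESIGN FOR OVER-PARAMETERIZED LINEAR REGRESSION

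### 3.1 DIFFERENTIALLY PRIVATE ALGORITHM

Fix an order $a\in[1,2)$, and define weights $\varphi_j\in[0,1]$ by $\sum_{j\ge0}\varphi_jz^j=(1-z)^{1-a}$.

---
**Algorithm 1:** DP-FTRL-$\Sigma$ of order $a$

1. **Input:** data, covariance $\Sigma\succ0$, threshold $\psi$, step size $\eta$. Set $w_0=0$.
2. **For** $t=0,\dots,N-1$:
   - Compute $\nabla_t=(\langle w_t,x_t\rangle-y_t)x_t$ and $g_t=\nabla_t\min\{1,\psi/\|\nabla_t\|_{\Sigma^{-1}}\}$.
   - Release $\widetilde G_{t+1}$.
   - Update $w_{t+1}=-\eta\sum_{s=1}^{t+1}\varphi_{t+1-s}\widetilde G_s$.
3. **Output:** $\overline w=\frac1N\sum_{t=1}^Nw_t$.

---

**Update rule.** For $a=1$ we have $w_t=-\eta\widetilde G_t$. This is the algorithm of POLR with a fixed threshold and with the averaging window shifted by one step. For $a>1$ the update has momentum with scalar weights, and a direct implementation stores all earlier releases.

### 3.2 DESIGN OF THE NOISE COVARIANCE

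Define the resolution, the effective dimension and the gain matrix by
$$\kappa=\frac1{\eta N^a},\qquad D=\operatorname{tr}\big(H(H+\kappa I)^{-1}\big),\qquad K=\eta^{1/a}(H+\kappa I)^{1/a-1}.$$
For $a=1$ the gain is $K=\eta I$. The covariance enters our analysis through
$$\mathcal S(\Sigma)=\operatorname{tr}(\Sigma^{-1}H)\operatorname{tr}(\Sigma HK^2),\qquad 
\mathcal E(\Sigma)=\operatorname{tr}(\Sigma^{-1}H)\operatorname{tr}\big(\Sigma H(H+\kappa I)^{-2}\big).$$
The quantity $\mathcal E$ measures the noise that survives averaging. The quantity $\mathcal S$ measures the noise in a single iterate, which enters the next residual and can cause clipping.

By Cauchy–Schwarz, every $\Sigma$ satisfies $\mathcal S\ge\operatorname{tr}(KH)^2$ and $\mathcal E\ge D^2$. When $a=1$, the identity minimizes $\mathcal S$, while $H+\kappa I$ minimizes $\mathcal E$. Each design in POLR thus addresses one of the two quantities. We combine them through their inverses:
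$$\Sigma_\star^{-1}=\frac{K}{\operatorname{tr}(KH)}+\frac{(H+\kappa I)^{-1}}{D}.\tag{3.1}$$
Then $\operatorname{tr}(\Sigma_\star^{-1}H)=2$, $\Sigma_\star\preceq\operatorname{tr}(KH)K^{-1}$ and $\Sigma_\star\preceq D(H+\kappa I)$. Hence, for every spectrum,
$$\mathcal S(\Sigma_\star)\le2\operatorname{tr}(KH)^2,\qquad\mathcal E(\Sigma_\star)\le2D^2.\tag{3.2}$$
When $H$ is unknown, we replace it in the two numerators of (3.1) by the empirical covariance of $M$ public unlabeled examples. The denominators are tuning parameters, needed only up to constant factors.

## 4 MAIN RESULTS

**Theorem 4.1 (Privacy guarantee).** With any $\mu$-calibrated noise, the releases of Algorithm 1 are jointly $(\alpha,2\alpha\mu^2)$-RDP for every $\alpha>1$. For $\epsilon\le1$ and $\delta\le1/e$, they are $(\epsilon,\delta)$-DP when $\mu=\epsilon/(4\sqrt{\log(1/\delta)})$.

From now on we write $n=N\mu$, which is $N\epsilon$ up to the factor $4\sqrt{\log(1/\delta)}$.

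**Theorem 4.2 (Utility guarantee for general $\Sigma$).** Suppose Assumption 2.1 holds. Use the tree noise (2.1) and $\psi=C_1L^2V\sqrt{\operatorname{tr}(\Sigma^{-1}H)}$, where $C_1$ is a sufficiently large constant. If
$$\sqrt{\mathcal S(\Sigma)}\le c\mu/L^7\tag{4.1}$$
for a sufficiently small $c$, then
$$\mathbb E\mathcal R(\overline w)\lesssim\underbrace{\sum_i\lambda_i\langle v_i,w^*\rangle^2\Big(\frac\kappa{\lambda_i+\kappa}\Big)^{2/a}+\frac{V^2}N\Big(1+\sum_i\frac{\lambda_i^2}{(\lambda_i+\kappa)^2}\Big)}_{\text{Non-private error}}+\underbrace{\frac{V^2\,\mathcal E(\Sigma)}{n^2}}_{\text{Private error}}.$$

Adapting the threshold to the residual, as POLR does, does not remove the need for a condition like (4.1). Let $a=1$ and $e_t=w_t-w^*$. Suppose $\psi_t^2\ge\operatorname{tr}(\Sigma^{-1}H)(\sigma^2+\|e_t\|_H^2)$, as that rule intends. The newest tree node alone then gives
$$\mathbb E\|e_{t+1}\|_H^2\ge(\mathcal S/\mu^2)\big(\sigma^2+\mathbb E\|e_t\|_H^2\big),$$
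which grows geometrically if $\mathcal S>\mu^2$. In POLR this effect sits inside a residual factor that the stated rates treat as a constant.

**Corollary 4.3 (Utility guarantee for $\Sigma_\star$).** Suppose Assumption 2.1 holds, $\|w^*\|_2\le B$, and $\kappa\ge\big(CL^7\operatorname{tr}(H^{1/a})/n\big)^a$. With $\Sigma=\Sigma_\star$ and the noise and threshold of Theorem 4.2,
$$\mathbb E\mathcal R(\overline w)\lesssim B^2\kappa+V^2\Big(\frac{1+D}N+\frac{D^2}{n^2}\Big).$$
The same holds for the estimated design, with probability at least $1-1/N$ over $M\ge C(D+L)$ public examples.

### 4.1 LIMITS OF NOISE DESIGN

Our lower bounds concern the update without momentum. They allow every step size
$$\eta\le1/(20L\operatorname{tr}H),\tag{4.2}$$
a range that contains the one in POLR. The first shows that both $\mathcal S$ and $\mathcal E$ are necessary.

**Theorem 4.4 (Lower bound for general $\Sigma$).** Suppose Assumption 2.2 and (4.2) hold. Run Algorithm 1 with $a=1$, any $\Sigma$, any $\psi>0$ and any $\mu$-calibrated noise. Put $P=\operatorname{tr}_\circ(\Sigma^{-1}H)$, $Q=\operatorname{tr}_\circ(\Sigma H)$, $s_i=1/(v_i^\top\Sigma^{-1}v_i)$ and
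$$\widehat\kappa=\frac1N\max\Big\{\frac1\eta,\ \frac{\sigma\sqrt P}{3\eta\psi},\ \frac{\sqrt{PQ}}{6\mu}\Big\}.$$
Then, with $\max\emptyset=0$,
$$\sup_{\|w^*\|_2\le B}\mathbb E\mathcal R(\overline w)\ge cB^2\max\{\lambda_i:\lambda_i\le\widehat\kappa/20\}+\frac{c\,\sigma^2P}{n^2}\sum_i\frac{s_i\lambda_i}{(\lambda_i+\widehat\kappa)^2}.$$

When $\Sigma$ is a function of $H$, the last term is $c\sigma^2\mathcal E(\Sigma)/n^2$ at resolution $\widehat\kappa$, apart from the trimming. The third entry in $\widehat\kappa$ shows that raising $\eta$ beyond the scale allowed by (4.1) does not improve the resolution.

That last obstruction depends neither on Gaussian noise nor on ellipsoidal clipping. Consider any recursion
$$w_0=0,\qquad w_{t+1}=w_t-\eta_t(g_t+\xi_t),\qquad 0\le t<T.\tag{4.3}$$
The examples are visited in a fixed order, with repetitions allowed. Each gradient is rescaled, if necessary, into the unit ball of an arbitrary norm $\|\cdot\|_*$. The step sizes are positive, non-increasing and satisfy (4.2).

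**Theorem 4.5 (Lower bound for every noise).** Suppose Assumption 2.2 holds. Let $(\xi_t)$ be any process independent of the data such that, for all $t$ and all $\|g\|_*\le1$,
$$d_{\rm TV}\big((\xi_0,\dots,\xi_{t-1},\xi_t),\ (\xi_0,\dots,\xi_{t-1},\xi_t+g)\big)\le\beta.$$
Let $\widehat w$ be any fixed convex combination of the iterates. For every eigenvalue $\lambda_i\le\operatorname{tr}_\circ(H)/(320\,T\beta)$,
$$\max_{w^*=\pm Bv_i}\mathbb E\mathcal R(\widehat w)\ge B^2\lambda_i/16 .$$

If the noise makes every stream of clipped gradients $(\epsilon,\delta)$-DP with respect to changing one entry, then $\beta\le\epsilon+\delta$. Calibrated Gaussian noise has $\beta\le\mu$. Both the norm and the noise may depend on $H$ in any way.

The reason for the limit is as follows. Noise that hides an update along $x$ perturbs the prediction at $x$ by about $1/\beta$ times as much as the update does. A gradient therefore escapes clipping with probability only $O(\beta/(\eta\|x\|_2^2))$. A clipped gradient does not respond to small changes of the label, so the effective step size is $O(\beta/\|x\|_2^2)$, whatever $\eta$ is.

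### 4.2 UTILITY AND PRIVACY TRADE-OFFS ON SPECIFIC DISTRIBUTIONS

For a family of covariances, define its *optimal risk* by minimizing $\sup_{\|w^*\|_2\le1}\mathbb E\mathcal R(\overline w)$ over the family, the threshold, the calibrated noise and the step size. For $a=1$, the step size ranges over (4.2).

**Corollary 4.6 (Exact rates).** Suppose Assumption 2.2 holds with $\sigma=1$ and $d\ge N$, and suppose $n\ge CL^C$. Let $\mathcal R_0=N^{-r/(r+1)}$ if $\lambda_i=i^{-r}$ with $r>1$, and $\mathcal R_0=1/N$ if $\lambda_i=e^{-i}$. The optimal risk is $\widetilde\Theta(\mathcal R_0+\text{entry})$, with the entries in Table 1. Tree aggregation attains all the upper bounds. Each covariance may be replaced by any matrix within constant factors of it in the positive semidefinite order.

Table 1: The cost of privacy, with $n\approx N\epsilon$. Entries marked by an inequality are one-sided.

| Method | $\lambda_i=i^{-r}$ | $\lambda_i=e^{-i}$ |
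|---|---|---|
| $a=1$, $\Sigma=I$ | $n^{-\frac{2r}{2r+1}}$ | $n^{-1}$ |
| $a=1$, $\Sigma=H+I/(N\eta)$ (POLR) | $n^{-\frac{2r}{2r+1}}$ | $n^{-1}$ |
| $a=1$, best $\Sigma=H+\tau I$, $\tau\ge0$ | $n^{-\frac{2r^2}{2r^2+1}}$ | $n^{-1}$ |
| $a=1$, best $\Sigma$, attained by $\Sigma_\star$ | $n^{-\min\{1,\frac{2r}{r+2}\}}$ | $n^{-1}$ |
| Suitable order $a$, $\Sigma=\Sigma_\star$ | $n^{-\frac{2r}{r+2}}$ | $\le n^{-a}$ for any $a\in[1,2)$ |
| Any $(2,4\mu^2)$-RDP estimator | $n^{-\frac{2r}{r+2}}$ | $\ge n^{-2}$ |

For polynomial decay, isotropic noise already attains the non-private rate once $\mu\gtrsim N^{-1/(2r+2)}$. The analysis in POLR needs a budget $\epsilon$ that grows polynomially with $N$. In particular, no design improves the exponent at constant $\epsilon$.

Design matters for smaller budgets. There the covariance of POLR loses in $\mathcal S$ exactly what it gains in $\mathcal E$, while $\Sigma_\star$ has a strictly better privacy exponent than every $H+\tau I$ for all $r>1$. For polynomial decay, the simpler choice $\Sigma=(H+\kappa I)^{1/2}$ also attains the fourth row.

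## 5 CONCLUSION AND FUTURE WORK

A good noise covariance must control both the averaged iterate and the individual iterates, and (3.1) does both. Even the best noise leaves one-pass clipped SGD with a risk of order $1/(N\epsilon)$ on the spectra above. Fractional momentum removes this floor. Our lower bounds do not cover data-dependent thresholds, or step sizes that increase or exceed (4.2). It is also open whether the order $a=2r/(r+2)$ that we use for $r>2$ is the smallest possible.

## A PROOFS

### A.1 PROOF OF THE PRIVACY GUARANTEE

*Proof of Theorem 4.1.* Let the datasets differ in example $s$, and condition on $\nu_1,\dots,\nu_s$. This fixes the releases up to time $s$, the common iterate $w_s$, and the two clipped gradients $g,g'$. The later releases are the same function of $(\nu_t+g)_{t>s}$ in one run and of $(\nu_t+g')_{t>s}$ in the other.

The conditional precision matrix of $(\nu_t)_{t>s}$ is the corresponding principal block of $\Gamma^{-1}$. The Rényi divergence is therefore at most $\frac\alpha2\|\iota_s(g-g')\|_{\Gamma^{-1}}^2\le2\alpha\mu^2$. Optimizing $\alpha$ gives DP with parameter $2\mu^2+2\mu\sqrt{2\log(1/\delta)}\le\epsilon$. $\square$

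### A.2 PROOF OF THE UTILITY GUARANTEE

For an eigenvalue $\lambda$, define the impulse response $h_j(\lambda)$ and the bias coefficient $b_t(\lambda)$ by
$$\Delta(z)=(1-z)^a+\eta\lambda z,\qquad h(z)=\sum_{j\ge1}h_jz^j=\frac{\eta z}{\Delta(z)},\qquad b_t=1-\lambda\sum_{j\le t}h_j.$$
Set $h_j=0$ for $j\le0$, and write $K(\lambda)$ for the corresponding eigenvalue of $K$.

**Lemma A.1.** Let $c_a=\cos(a\pi/4)$. If $\eta\lambda\le c_a^2/8$, then $K(\lambda)\ge\eta$ and
$$\sum_{j\le N}|h_j|\le\frac{CL}{\lambda+\kappa},\qquad\sum_{j\le N}|h_j-h_{j-1}|\le CL^2K(\lambda),\qquad\Big|\frac1N\sum_{t=1}^Nb_t\Big|\le CL\Big(\frac\kappa{\lambda+\kappa}\Big)^{1/a}.$$

*Proof.* We first show that $|\Delta(z)|\ge c(|1-z|^a+\eta\lambda)$ for $|z|<1$. Since $|\arg(1-z)^a|\le a\pi/2$,
$$|(1-z)^a+\eta\lambda|\ge c_a(|1-z|^a+\eta\lambda).$$
If $|1-z|\le c_a/2$, subtracting $\eta\lambda(1-z)$ loses at most half of this bound. Otherwise $|1-z|^a\ge c_a^2/4\ge2\eta\lambda$, and the triangle inequality gives the claim. In particular, $h$ is analytic in the unit disc.

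Put $\omega=(\eta(\lambda+\kappa))^{1/a}=(\eta\lambda+N^{-a})^{1/a}\in[1/N,1]$. Then $K(\lambda)=\eta\omega^{1-a}\ge\eta$. On the circle $z=(1-1/N)e^{i\theta}$, $|\theta|\le\pi$, the quantity $|1-z|$ is within constant factors of $1/N+|\theta|$. Hence $|\Delta|\ge c(\omega+|\theta|)^a$ there.

Using $h'=\eta[(1-z)^a+az(1-z)^{a-1}]/\Delta^2$, we obtain
$$|h'|\le\frac{C\eta}{(\omega+|\theta|)^{a+1}},\qquad|((1-z)h)'|\le\frac{C\eta}{(\omega+|\theta|)^a},\qquad\Big|\frac{(1-z)^{a-2}}\Delta\Big|\le\frac C{\omega(1/N+|\theta|)}.$$
The integrals over $\theta$ are at most $C/(\lambda+\kappa)$, $CLK(\lambda)$ and $CL/\omega$, respectively.

For $j\le N$, Cauchy's formula bounds the coefficients of an analytic $f$ by $|f_j|\le C\int|f|\,d\theta$ and $j|f_j|\le C\int|f'|\,d\theta$. Apply the second bound to $h$ and to $(1-z)h$, and sum over $j$. This proves the first two estimates.

Finally, $\sum_{t=0}^Nb_t$ is the $N$-th coefficient of $(1-z)^{a-2}/\Delta$. The third estimate follows because $b_0=1\le1/\omega$ and $(N\omega)^a=(\lambda+\kappa)/\kappa$. $\square$

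The next lemma captures the cancellation in the tree.

**Lemma A.2.** Let $(f_s)_{s\ge0}$ be real numbers with $f_s=0$ for $s\ge N$. For the noise (2.1) and any vector $v$,
$$\mathbb E\Big\langle v,\sum_{s<N}f_s(\nu_{s+1}-\nu_s)\Big\rangle^2\le\frac{\bar k^2\psi^2}{\mu^2}\|v\|_\Sigma^2\Big(\sum_{s\ge0}|f_{s+1}-f_s|\Big)^2.$$

*Proof.* The inner sum equals $\sum_j(f_{j-1}-f_{j+\ell(j)-1})\chi_j$. For each of the $\bar k$ values of $\ell(j)$, the intervals $[j-1,j+\ell(j)-1]$ are disjoint. The squared coefficients at that level therefore sum to at most the squared total variation of $f$. $\square$

*Proof of Theorem 4.2.* Condition (4.1) gives $\operatorname{tr}(KH)\le c/L^7$. Also $\lambda K(\lambda)\ge\eta\lambda/\sqrt{1+\eta\lambda}$. Thus Lemma A.1 applies to every eigenvalue.

**Error decomposition.** First run the algorithm without clipping. Let $e_t=w_t-w^*$ and $m_t=\nabla_t-He_t$. Conditionally on the whole noise $\nu$, the $m_t$ are martingale differences. The update applies the filter $-\eta z(1-z)^{-a}$ to the sequence $He_t+m_t+\nu_{t+1}-\nu_t$. Solving in each eigendirection gives
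$$-e_t=b_t(H)w^*+\sum_{s<t}h_{t-s}(H)m_s+\sum_{s<t}h_{t-s}(H)(\nu_{s+1}-\nu_s).\tag{A.1}$$

**Upper bounds on the iterates.** Let $q=13L$ and $X_t=(\mathbb E\|e_t\|_H^q)^{1/q}$. For a fixed matrix $F$, sub-Gaussianity and Minkowski's inequality give
$$(\mathbb E\|Fx\|_2^{2q})^{1/(2q)}\le C\sqrt{q\operatorname{tr}(FHF^\top)}.$$
Given the past, the residual at step $s$ has $L^{2q}$ norm at most $C\sqrt q(\sigma+\|e_s\|_H)$. By Cauchy–Schwarz and conditional Jensen,
$$(\mathbb E\|F\nabla_s\|_2^q)^{1/q}+(\mathbb E\|Fm_s\|_2^q)^{1/q}\le Cq(\sigma+X_s)\sqrt{\operatorname{tr}(FHF^\top)}.\tag{A.2}$$

We bound the $L^q$ norm of the $H$-norm of each term in (A.1).

1. Lemma A.1 gives $|b_t|\le CL$, so the first term is at most $CLV$.
2. A Hilbert-valued martingale with differences $d_s$ satisfies $\|\sum d_s\|_{L^q}\le q(\sum\|d_s\|_{L^q}^2)^{1/2}$ (Burkholder, 1991). Lemma A.1 gives $\sum_{j\le N}h_j^2\le CL^3K(\lambda)/(\lambda+\kappa)$. With (A.2), the second term is at most
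$$CL^{7/2}\sqrt{\operatorname{tr}(KH)}\,\big(\sigma+\max_{s<t}X_s\big)\le\tfrac12\big(\sigma+\max_{s<t}X_s\big).$$
3. The third term is Gaussian. Lemma A.2 with $f_s=h_{t-s}$ bounds it by $CL^{7/2}(\psi/\mu)\sqrt{\operatorname{tr}(\Sigma HK^2)}$, which is at most $V$ by (4.1).

By induction, $X_t\le CLV$ for all $t\le N$, with $C$ independent of $C_1$.

**Clipping is rare.** Apply (A.2) with $F=\Sigma^{-1/2}$. For large $C_1$, the $L^q$ norm of $\|\nabla_t\|_{\Sigma^{-1}}$ is at most $\psi/e$. By Markov's inequality, the clipped and unclipped runs coincide except with probability $Ne^{-q}=N^{-12}$.

In the clipped run, $\|g_t\|_H\le\psi\sqrt{\operatorname{tr}(\Sigma H)}$ always. Since $\varphi_j\le1$ and $K\succeq\eta I$,
$$(\mathbb E\|\overline w\|_H^4)^{1/4}\le CN^2\eta\psi\sqrt{\operatorname{tr}(\Sigma H)}/\mu\le CN^2V.$$
By Cauchy–Schwarz, the exceptional event contributes at most $CV^2/N^2$ to the risk.

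**The averaged iterate.** Average (A.1) over $t$. The first term gives the stated bias, by Lemma A.1. In the other two terms, $h_{t-s}$ is replaced by $f_s=\frac1N\sum_{j\le N-s}h_j$. Both $\max_s|f_s|$ and the total variation of $f$ are at most $CL/(N(\lambda+\kappa))$.

By orthogonality and (A.2), the martingale term contributes $\lesssim\frac{V^2}N\sum_i\lambda_i^2/(\lambda_i+\kappa)^2$. By Lemma A.2, the noise term contributes
$$\lesssim\frac{\psi^2}{N^2\mu^2}\sum_i\frac{\lambda_i\|v_i\|_\Sigma^2}{(\lambda_i+\kappa)^2}\lesssim\frac{V^2\mathcal E(\Sigma)}{n^2}.\qquad\square$$

### A.3 PROOFS OF THE LOWER BOUNDS

Throughout this section, Assumption 2.2 holds.

**Lemma A.3.** For every $A\succ0$, $\ \mathbb E\|x\|_A^{-4}\le9/\operatorname{tr}_\circ(AH)^2$.

*Proof.* Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $H^{1/2}AH^{1/2}$, padded with zeros. Grouping coordinates in fives gives $\|x\|_A^2\ge\sum_j\alpha_{5j}Y_j$, where each $Y_j$ is chi-squared with five degrees of freedom. We have $\mathbb EY_j^{-2}=1/3$ and $\sum_j\alpha_{5j}\ge\operatorname{tr}_\circ(AH)/5$. Jensen's inequality for $y\mapsto y^{-2}$ completes the proof. $\square$

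Algorithm 1 with $a=1$ is the case of (4.3) with $\xi_t=\nu_{t+1}-\nu_t$ and $\|\cdot\|_*=\|\cdot\|_{\Sigma^{-1}}/\psi$. In (4.3), let $(x_t,y_t)$ be the example used at step $t$. Write $R_t=\langle w_t,x_t\rangle-y_t$ and $\rho_t=1/\|x_t\|_*$. Then $g_t=[R_t]_{\rho_t}x_t$, where $[\cdot]_\rho$ denotes truncation to $[-\rho,\rho]$.

Let $\mathcal G$ be the event that all $N$ features satisfy $\eta_0\|x\|_2^2\le1$. Jensen's inequality gives $\mathbb E\exp(\|x\|_2^2/(4\operatorname{tr}H))\le\sqrt2$. Hence (4.2) implies $\mathbb P(\mathcal G)\ge0.9$.

Fix an eigenpair $(\lambda,v)$. Couple the runs with $w^*=Bv$ and $w^*=-Bv$ by using the same features, label noises and $\xi$. Mark the second run with primes, and put
$$R_t^u=uR_t+(1-u)R_t',\qquad p_t=\int_0^1\mathbf 1\{|R_t^u|<\rho_t\}\,du,\qquad Z=\sum_t\eta_tp_t\langle v,x_t\rangle^2.$$

**Lemma A.4.** If $\mathbb E[Z\mathbf 1_{\mathcal G}]\le1/10$, then the expected risks of $\widehat w$ in the two runs have average at least $B^2\lambda/16$.

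*Proof.* Let $\delta_t=w_t-w_t'$. Then
$$g_t-g_t'=p_t(R_t-R_t')x_t,\qquad R_t-R_t'=\langle x_t,\delta_t\rangle-2B\langle v,x_t\rangle.$$
On $\mathcal G$ we have $\eta_tp_t\|x_t\|_2^2\le1$, so
$$\begin{aligned}\|\delta_{t+1}\|_2^2-\|\delta_t\|_2^2&\le\eta_tp_t\big[(R_t-R_t')^2-2(R_t-R_t')\langle x_t,\delta_t\rangle\big]\\&=\eta_tp_t\big[4B^2\langle v,x_t\rangle^2-\langle x_t,\delta_t\rangle^2\big].\end{aligned}$$
Hence $\|\widehat w-\widehat w'\|_2^2\le4B^2Z$ on $\mathcal G$.

With probability at least $1/2$, both $\mathcal G$ and $Z\le1/4$ hold. On that event the outputs are within $B$ of each other, while the targets differ by $2Bv$. The two risks then sum to at least $\lambda B^2/4$. $\square$

*Proof of Theorem 4.5.* Condition on data in $\mathcal G$, and fix $t\ge1$ and $u$. The variable $R_t^u$ is a function of $\xi_0,\dots,\xi_{t-2}$ minus $\eta_{t-1}\langle x_t,\xi_{t-1}\rangle$. Adding the admissible vector $\rho_tx_t$ to $\xi_{t-1}$ lowers it by $\varsigma=\eta_{t-1}\rho_t\|x_t\|_2^2$. The total variation hypothesis therefore gives
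$$\mathbb P(b<R_t^u\le b+\varsigma)\le\beta\qquad\text{for every }b\in\mathbb R.$$
Cover $(-\rho_t,\rho_t)$ by $\lceil2\rho_t/\varsigma\rceil\le3/(\eta_{t-1}\|x_t\|_2^2)$ such intervals. Since $\eta_t\le\eta_{t-1}$,
$$\eta_t\,\mathbb E[p_t\mid\text{data}]\le3\beta/\|x_t\|_2^2 .$$
By Cauchy–Schwarz and Lemma A.3, $\mathbb E[\langle v,x\rangle^2/\|x\|_2^2]\le3\sqrt3\,\lambda/\operatorname{tr}_\circ(H)$. Bounding $p_0$ by one, we get
$$\mathbb E[Z\mathbf 1_{\mathcal G}]\le\eta_0\lambda+\frac{16\,T\beta\lambda}{\operatorname{tr}_\circ(H)}\le\frac1{20}+\frac1{20}.$$
Lemma A.4 completes the proof. $\square$

*Proof of Theorem 4.4.* **The effective step size.** Fix $t\ge1$. Discarding coordinates cannot increase the Mahalanobis norm of a shift, and the first $t$ blocks of $\iota_{t-1}(g)$ are $(0,\dots,0,g)$. Definition 2.3 thus implies
$$\operatorname{Cov}(\nu_t\mid\nu_1,\dots,\nu_{t-1})\succeq\psi^2\Sigma/\mu^2.$$
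Given the data and the earlier noise, $R_t^u$ is therefore Gaussian with standard deviation at least $\eta\psi\|x_t\|_\Sigma/\mu$. Given the features, $\nu$ and the earlier label noises, it is Gaussian with standard deviation $\sigma$. Since $\rho_t=\psi/\|x_t\|_{\Sigma^{-1}}$,
$$\mathbb P\big(|R_t^u|<\rho_t\mid x_t\big)\le\min\Big\{1,\ \frac\psi{\sigma\|x_t\|_{\Sigma^{-1}}},\ \frac\mu{\eta\|x_t\|_\Sigma\|x_t\|_{\Sigma^{-1}}}\Big\}.$$
Hölder's inequality and Lemma A.3 now yield
$$\eta\,\mathbb E\big[\mathbf 1\{|R_t^u|<\rho_t\}\langle v,x_t\rangle^2\big]\le\eta\lambda\min\Big\{1,\frac{3\psi}{\sigma\sqrt P},\frac{6\mu}{\eta\sqrt{PQ}}\Big\}=\frac\lambda{N\widehat\kappa}.\tag{A.3}$$
The same argument applies to the residual $R_t$ of a single run with any $w^*$.

**Lower bound for the bias error.** If $\lambda\le\widehat\kappa/20$, then $\mathbb EZ\le\eta\lambda+\lambda/\widehat\kappa\le1/10$. Lemma A.4 gives the first term of the theorem.

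**Lower bound for the private error.** Fix any $w^*$ and take $v=v_i$. Given the data, $\overline w$ is a Lipschitz function of $\nu$. Let $\partial$ denote its derivative along the path $\Upsilon=(tv)_{t=1}^N=\sum_s\iota_s(v)$. Definition 2.3 gives
$$\|\Upsilon\|_{\Gamma^{-1}}\le n/(\psi\sqrt{s_i}).$$
Almost surely, the vectors $u_t=-\partial w_t/\eta$ satisfy
$$u_0=0,\qquad u_{t+1}=(I-A_t)u_t+v,\qquad A_t=\eta\mathbf 1\{|R_t|<\rho_t\}\,x_tx_t^\top.$$
On $\mathcal G$ we have $0\preceq A_t\preceq I$, and hence $\|u_{t+1}-v\|_2^2\le\|u_t\|_2^2-\|u_t\|_{A_t}^2$. Summing over $t$,
$$\|u_N\|_2^2+\sum_{t=1}^{N-1}\|u_t\|_{A_t}^2\le2\sum_{t=1}^N\langle v,u_t\rangle.$$
The recursion also gives $Nv=u_N+\sum_{t=1}^{N-1}A_tu_t$. Take the inner product with $v$ and apply Cauchy–Schwarz. With $W=1+\sum_{t=1}^{N-1}v^\top A_tv$, this gives $N^2\le2W\sum_{t=1}^N\langle v,u_t\rangle$. Equivalently,
$$-\langle v,\partial\overline w\rangle\ge\frac{N\eta}{2W}\qquad\text{on }\mathcal G.$$
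By (A.3), $\mathbb EW\le1+\lambda_i/\widehat\kappa$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal G}/W]\ge\mathbb P(\mathcal G)^2/\mathbb EW$. Gaussian integration by parts in $\nu$, conditionally on the data, now gives
$$\frac{0.4\,N\eta\widehat\kappa}{\lambda_i+\widehat\kappa}\le\Big|\mathbb E\big[\mathbf 1_{\mathcal G}\langle v,\overline w-w^*\rangle\,\Upsilon^\top\Gamma^{-1}\nu\big]\Big|\le\frac n{\psi\sqrt{s_i}}\sqrt{\mathbb E\langle v,\overline w-w^*\rangle^2}.$$
The definition of $\widehat\kappa$ ensures $N\eta\widehat\kappa\psi\ge\sigma\sqrt P/3$. Squaring, multiplying by $\lambda_i/2$ and summing over $i$ gives the second term. The maximum of the two lower bounds is at least half their sum. $\square$

We end with the standard benchmark.

**Lemma A.5.** Let $\mu\le1$. Every $(2,4\mu^2)$-RDP estimator satisfies, for all $k\le d$,
$$\sup_{\|w^*\|_2\le B}\mathbb E\mathcal R\ge c\min\Big\{B^2\lambda_k,\ \sigma^2\Big(\frac kN+\frac{k^2}{n^2}\Big)\Big\}.$$

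*Proof.* Let $w^*=\sum_{i\le k}\theta_iv_i/\sqrt{\lambda_i}$. Draw the $\theta_i$ independently with density $b^{-1}\cos^2(\pi\theta_i/(2b))$ on $[-b,b]$, where $kb^2=B^2\lambda_k$. Let $\widehat\theta$ be the corresponding coordinates of the estimator. We may assume that $\mathcal B=\mathbb E\|\widehat\theta-\theta\|_2^2$ is finite.

The score of example $t$ is $S_t=\sigma^{-2}\zeta_t(\langle v_i,x_t\rangle/\sqrt{\lambda_i})_{i\le k}$, which has covariance $I/\sigma^2$. The prior score $S_{\rm pr}$ has $\mathbb E\|S_{\rm pr}\|_2^2=\pi^2k/b^2$. Integration by parts gives
$$k=\mathbb E\Big\langle\widehat\theta-\theta,\ S_{\rm pr}+\sum_tS_t\Big\rangle.$$
By Cauchy–Schwarz, the examples contribute at most $\sqrt{\mathcal BNk}/\sigma$ in total.

Alternatively, replace example $t$ by a fresh copy in the input of the estimator. Then $\langle\widehat\theta-\theta,S_t\rangle$ has mean zero and second moment $\mathcal B/\sigma^2$. The two output laws have $\chi^2$-divergence at most $e^{4\mu^2}-1$, so each example contributes at most $C\mu\sqrt{\mathcal B}/\sigma$. Therefore
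$$k\le C\sqrt{\mathcal B}\Big(\frac k{B\sqrt{\lambda_k}}+\frac{\min\{\sqrt{Nk},n\}}\sigma\Big),$$
which proves the lemma. $\square$

### A.4 PROOFS FOR COROLLARIES

*Proof of Corollary 4.3.* We have $\operatorname{tr}(KH)\le\kappa^{-1/a}\operatorname{tr}(H^{1/a})/N$, so (3.2) implies (4.1). The bias in Theorem 4.2 is at most $B^2\kappa$, because $2/a\ge1$. The remaining terms are bounded by (3.2) and the definition of $D$.

For the estimated design, we use the following consequence of Koltchinskii and Lounici (2017). Suppose a sub-Gaussian vector has covariance of norm at most $1$ and trace $D$. With probability at least $1-1/N$, its empirical covariance from $M$ samples has operator-norm error at most $C(\sqrt{(D+L)/M}+(D+L)/M)$.

Applied to $(H+\kappa I)^{-1/2}x$, this shows that $\widehat H+\kappa I$ is within a factor of two of $H+\kappa I$. The maps $t\mapsto t^{-1}$ and $t\mapsto t^{1/a-1}$ reverse the positive semidefinite order. So the estimated design is within constant factors of $\Sigma_\star$, and $\mathcal S$ and $\mathcal E$ change only by constant factors. $\square$

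*Proof of Corollary 4.6.* Every quantity below changes by at most a constant factor when $\Sigma$ does. We begin with polynomial decay.

**Upper bounds.** Here $D\le C\kappa^{-1/r}$. For $a=1$ and $\Sigma=H+\tau I$ with $\kappa\le\tau\le1$,
$$\mathcal S\le C\tau^{-1/r}/(N\kappa)^2,\qquad\mathcal E\le C\tau^{1-1/r}\kappa^{-1-1/r}.$$
Theorem 4.2 thus gives risk $\widetilde O(\kappa)$ whenever $\kappa\ge\mathcal R_0$ and, up to logarithms,
$$\kappa^2n^2\ge\tau^{-1/r},\qquad\kappa^{2+1/r}n^2\ge\tau^{1-1/r}.\tag{A.4}$$
The choices $\tau=1$, $\tau=\kappa$ and $\tau=\kappa^{1/r}$ give the first three rows. Note that $H+I$ is within a factor of two of $I$.

If $a<r$, then $\operatorname{tr}(H^{1/a})\le C$, and Corollary 4.3 gives
$$\widetilde O\big(\mathcal R_0+n^{-2r/(r+2)}+n^{-a}\big).$$
Take $a=1$ for the fourth row and $a=\max\{1,2r/(r+2)\}$ for the fifth.

For $a=1$ and $\Sigma=(H+\kappa I)^{1/2}$, put $J=1+\operatorname{tr}(\Sigma^{-1}H)\lesssim1+\kappa^{1/2-1/r}$. Then $\mathcal S\le CJ/(N\kappa)^2$ and $\mathcal E\le J^2/\kappa$. It suffices to take $\kappa\gtrsim\mathcal R_0+J/n$, which again gives the fourth row.

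**Lower bounds.** Apply Lemma A.5 with $k$ of order $N^{1/(r+1)}$ and with $k$ of order $n^{2/(r+2)}$. By Theorem 4.1, every row has risk at least $c(\mathcal R_0+n^{-2r/(r+2)})$. For $a=1$, apply Theorem 4.5 with $T=N$, $\beta=\mu$ and the largest admissible eigenvalue. This adds the lower bound $c/n$ and settles the last three rows.

Now let $\Sigma=H+\tau I$. A value $\tau>1$ is equivalent to $\tau=1$ up to scaling and constant factors, so assume $\tau\le1$. In Theorem 4.4,
$$P\ge c\min\{\tau^{-1/r},d\},\qquad Q\ge c,\qquad s_i\ge\tau,\qquad\widehat\kappa\ge20/N\ge20\lambda_d.$$
Write $\mathcal R^*$ for the worst-case risk. The bias term gives $\mathcal R^*\ge c\min\{1,\widehat\kappa\}$. If $\widehat\kappa>1$ or $\tau^{-1/r}>d$, this is at least $cn^{-1/2}$, which exceeds the claimed bounds.

Otherwise, on the order of $\widehat\kappa^{-1/r}$ eigenvalues lie in $[\widehat\kappa,2^r\widehat\kappa]$. The private term then gives $\mathcal R^*\ge c\tau^{1-1/r}\widehat\kappa^{-1-1/r}/n^2$. Since $c\sqrt P/n\le\widehat\kappa\le C\mathcal R^*$, we obtain the converse of (A.4):
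$$(\mathcal R^*)^2n^2\ge c\tau^{-1/r},\qquad(\mathcal R^*)^{2+1/r}n^2\ge c\tau^{1-1/r}.$$

- For $\tau=1$, the second inequality gives the first row.
- For $\tau=1/(N\eta)\le\widehat\kappa\le C\mathcal R^*$, the first inequality gives the second row.
- For arbitrary $\tau$, multiply the second inequality by the $(r-1)$-th power of the first. This gives $(\mathcal R^*)^{2r+1/r}\ge cn^{-2r}$, which is the third row.

**Exponential decay.** Here $D=\widetilde O(1)$ for $\kappa\ge N^{-2}$. For $a=1$, take $\kappa$ equal to $1/n$ times a large enough logarithmic factor. Theorem 4.2 then gives risk $\widetilde O(1/n)$ for each of $I$, $H+\kappa I$ and $\Sigma_\star$. Theorem 4.5 gives the lower bound $c/n$ for every $\Sigma$. Corollary 4.3 gives $\widetilde O(1/N+n^{-a})$ at order $a$. Lemma A.5 with $k=1$ gives the last entry. $\square$
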